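\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Localization, Computation, and the Price of Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In misspecified logistic regression, the regularized star estimator has excess risk of order $(d+\ln(1/\rho))/n$ with probability $1-\rho$, up to logarithmic factors. Whether this can be achieved efficiently was left open. We show that requiring polynomial time changes the rate to $(d+B\ln(1/\rho))/n$, where $B$ bounds the log-odds. For the upper bound, we replace the non-convex step of the star algorithm by a convex program over matrices, which compares the observed scores with the Fisher information. For the lower bound, we show that for every sufficiently large fixed $B$, a polynomial-time learner of any kind must pay the factor $B$, assuming that noisy XOR equations are hard. Finally, we prove unconditionally that a learner which returns a mixture of models, using polynomially many calls to a separation oracle, must pay a factor exponential in $B$, up to nearly $d$. Mixtures therefore suffice statistically, but an efficient learner must leave the convex hull of the model.
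\end{abstract}

\section{Introduction}
Improper learning can make a badly curved problem behave like a well curved one. Logistic regression is the standard example. When the log-odds are bounded by $B$, a proper estimator with a fast rate pays a constant exponential in $B$ \citep{hkl}. A mixture of models pays only a logarithm \citep{kn,foster}.

\citet{vij} explained this geometrically. The star algorithm of \citet{audibert} satisfies a margin inequality for the log loss, and margins give high-probability bounds. Consider a model with $d$ parameters and $k$ labels, and write $t=\ln(1/\rho)$. With regularization of order $t/n$, the resulting guarantee is that, with probability $1-\rho$,
\begin{equation}\label{eq:star}
\text{excess risk}\ \lesssim\ \frac{b\,(D+t)}{n},\qquad b=\ln(kn/t),\quad D=d\ln(Rdkn).
\end{equation}
Here $R$ bounds the norms of the features and parameters. The star algorithm solves a non-convex problem, and that paper ends by asking for an efficient implementation, especially for logistic regression. We answer this question, and the broader question of what can replace \eqref{eq:star} in polynomial time. We have four results.

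\begin{enumerate}
\item We introduce the \emph{relaxed star algorithm}. It solves three convex programs and satisfies a margin inequality with constant $O(Bb)$ (Proposition \ref{prop:margin}).

\item We show that a weak margin need only affect the confidence term. Averaging with an online learner removes the margin constant from the complexity term (Proposition \ref{prop:transfer}).

\item Assuming that noisy XOR equations are hard, we show that for every large fixed $B$, all polynomial-time learners incur a term of order $Bt/n$. The form of their output is unrestricted (Theorem \ref{thm:hard}). In particular, the regularized star estimator has no polynomial-time implementation.

\item With no complexity assumption, we show that learners which return mixtures and make polynomially many oracle calls incur a term of order $\min\{e^B,d/\ln n\}\,t/n$ (Theorem \ref{thm:mix}).
\end{enumerate}

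The first two results give a polynomial-time estimator with
\begin{equation}\label{eq:ours}
\text{excess risk}\ \lesssim\ \frac{b\,(D+Bt)}{n}.
\end{equation}
To our knowledge, this is the first distribution-free, high-probability fast rate for logistic regression that is attained in polynomial time with sub-exponential dependence on $B$. Up to the factor $b$, the coefficient of $t/n$ is thus constant without a time limit, linear in $B$ in polynomial time, and exponential in $B$ for efficient mixtures. Expected risk shows no such differences, since the Bayes mixture attains $D/n$ in expectation in polynomial time.

\subsection{Relation to Prior Work}
Margin inequalities for the star algorithm are due to \citet{lrs} for the square loss and to \citet{vij} for general curved losses. \citet{krv} study their consequences for arbitrary estimators. In these analyses the margin constant multiplies both the complexity and the confidence terms.

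Efficient improper methods for logistic regression include the Bayes mixture \citep{kn,foster,dcz} and methods based on optimization \citep{jgr,akz,mg}. They give fast rates in regret or in expectation. \citet{mg} pointed out that the usual confidence boosting fails here, because excess risk can be negative. \citet{hzc} obtained high-probability bounds by running exponential weights on shifted losses, which destroys log-concavity of the posterior. Proposition \ref{prop:transfer} shares their use of midpoints and martingales, but leaves the online learner unchanged.

Our algorithm combines several older ideas. Comparing the scores with the Fisher information is the misspecification test of \citet{white}. Quadratic corrections of a plug-in density appear in \citet{kgr}. A matrix program whose solution supplies both sample weights and a direction of improvement is used in robust mean estimation \citep{cdg}. What we add is that the mass discarded by the weights is paid for by the gain of the correction, and that this yields a margin inequality.

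\citet{daniely} reduced noisy XOR to agnostic learning of halfspaces, using polynomials that usually have the sign of parity \citep{abfr}. We follow this approach. We add a change of measure that turns label noise into a rare event, and we choose a polynomial that gives the sharp dependence on $B$. Theorem \ref{thm:mix} uses a ball with a hidden spike, as in lower bounds for estimating diameters \citep{brieden}. Computational obstacles to high-confidence estimation have also been studied for heavy-tailed data \citep{chkrt}.

\section{A computable margin inequality}

\subsection{Setting and notation}
We observe $n$ i.i.d.\ pairs $Z_i=(X_i,Y_i)$ with labels in $[k]$, $k\ge2$. Their distribution is arbitrary. Given features $\phi(x,y)\in\R^d$ and a compact convex set $\Theta\subset\R^d$, the model and its loss are
\[
p_\theta(y|x)=\frac{e^{\bk{\theta}{\phi(x,y)}}}{\sum_{y'}e^{\bk{\theta}{\phi(x,y')}}},\qquad \ell_\theta(x,y)=-\ln p_\theta(y|x).
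\]
We assume that, for some $B\ge1$,
\begin{equation}\label{eq:B}
|\bk{\theta}{\phi(x,y)-\phi(x,y')}|\le B\qquad\text{for all }\theta\in\Theta\text{ and all }x,y,y'.
\end{equation}
Binary logistic regression has $y=\pm1$ and $\phi(x,y)=yx/2$. Then $p_\theta(y|x)=\sigma(y\bk\theta x)$ with $\sigma(a)=1/(1+e^{-a})$, and \eqref{eq:B} reads $|\bk\theta x|\le B$.

Let $R\ge2$ bound the Euclidean norms of $\phi$ and of the points of $\Theta$, so that we may take $B\le 2R^2$. The set $\Theta$ is given by a separation oracle and contains a known ball of radius $1/R$. Running time counts arithmetic operations and oracle calls. The letters $C,c$ denote universal positive constants.

A \emph{predictor} $f$ assigns a distribution $f(\cdot|x)$ to each $x$. Its excess risk is
\[
\cE(f)=\E[-\ln f(Y|X)]-\E\ell_{\theta^*},\qquad \theta^*\in\arg\min_{\theta\in\Theta}\E\ell_\theta.
\]
We write $\E_n$ for the sample average. For the upper bounds, fix $1\le t\le n/2$ and put $\delta=t/n$. Define the regularized predictor and its loss by
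\[
f^\delta=(1-\delta)f+\delta/k,\qquad \psi(f)(x,y)=-\ln f^\delta(y|x).
\]
With $b=\ln(k/\delta)\ge1$ as in \eqref{eq:star}, we have
\begin{equation}\label{eq:reg}
0\le\psi(f)\le b,\qquad \psi(f)\le-\ln f+2\delta .
\end{equation}
The loss of a midpoint lies between the losses of its endpoints. With $u=\psi(g)-\psi(f)$, it also satisfies
\begin{equation}\label{eq:mid}
\psi\Big(\frac{f+g}2\Big)=\frac{\psi(f)+\psi(g)}2-\ln\cosh\frac u2\ \le\ \frac{\psi(f)+\psi(g)}2-\frac{u^2}{9b}.
\end{equation}
The inequality holds because $(\ln\cosh x)/x^2$ decreases on $x>0$, $(\ln\cosh x)/x$ increases, and $\ln\cosh\frac12>\frac19$.

\begin{definition}
A predictor $g$ has \emph{margin constant} $\Gamma$ on the sample if, for every $\theta\in\Theta$,
\begin{equation}\label{eq:margin}
\E_n\ell_\theta-\E_n\psi(g)\ \ge\ \frac1\Gamma\,\E_n\big(\ell_\theta-\psi(g)\big)^2-4\delta .
\end{equation}
\end{definition}

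Maximum likelihood already satisfies a margin inequality, but in a different norm. Let $\hat\theta$ minimize $\E_n\ell_\theta$ over $\Theta$, and write $\hat p=p_{\hat\theta}$ and $\hat\ell=\ell_{\hat\theta}$. Define the score and a slightly inflated Fisher information by
\[
V(x,y)=\phi(x,y)-\sum_{y'}\hat p(y'|x)\phi(x,y'),\qquad
I=\E_n\sum_y\hat p(y|X)\,V(X,y)V(X,y)^\top+\frac{\mathrm{Id}}{nR^2}.
\]
The next lemma is the self-concordance argument of \citet{bach}.

\begin{lemma}\label{lem:fisher}
Let $\theta\in\Theta$, $\Delta=\theta-\hat\theta$ and $G=\E_n(\ell_\theta-\hat\ell)$. Then $|\ell_\theta-\hat\ell|\le2B$, and
\[
\ell_\theta-\hat\ell=-\bk\Delta V+\Lambda,\qquad 0\le\Lambda\le2B,\qquad \E_n\Lambda\le G,\qquad \Delta^\top I\Delta\le4BG+4/n,
\]
where $\Lambda(x)=\ln\sum_y\hat p(y|x)e^{\bk{\Delta}{V(x,y)}}$.
\end{lemma}
\begin{proof}
The identity follows from the definition of $p_\theta$. For fixed $x$, the values $\bk\Delta{V(x,y)}$ lie in an interval of length $2B$ and have mean zero under $\hat p$. This gives the pointwise bounds. Optimality of $\hat\theta$ gives $\E_n\bk\Delta V\le0$, so $\E_n\Lambda\le G$.

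Let $\kappa(s)=\ln\sum_y\hat p(y|x)e^{s\bk\Delta{V(x,y)}}$. Its second and third derivatives are central moments, so $|\kappa'''|\le2B\kappa''$ and $\kappa''(s)\ge e^{-2Bs}\kappa''(0)$. Since $\kappa(0)=\kappa'(0)=0$,
\[
\Lambda(x)=\int_0^1(1-s)\kappa''(s)\,ds\ge\frac{2B-1}{4B^2}\,\kappa''(0)\ge\frac{\kappa''(0)}{4B}.
\]
Average over the sample and use $\|\Delta\|\le2R$.
\end{proof}

The lemma controls the variance of $\bk\Delta V$ under labels drawn from $\hat p$. Inequality \eqref{eq:margin} concerns the observed labels. Under misspecification the two variances can differ by a factor exponential in $B$.

\subsection{The relaxed star algorithm}
A large discrepancy between these variances is evidence that $\hat p$ is miscalibrated, and a learner can profit from that. For $\gamma\in\R^d$, define the \emph{tilted predictor}
\[
q_\gamma(y|x)\ \propto\ \hat p(y|x)\Big(1+\min\big\{\bk\gamma{V(x,y)}^2,\,1\big\}\Big).
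\]
In general it is not a mixture of models. Fix a list $\Sigma$ of $O(d^2)$ vectors in $\{\pm1\}^d$ whose uniform distribution has four-wise independent, unbiased coordinates \citep{abi}.

\medskip\hrule\medskip
\noindent\textsc{RelaxedStar}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Find $\hat\theta$ minimizing $\E_n\ell_\theta$ over $\Theta$, and form $V$ and $I$.
\item Find $Q\succeq0$ maximizing the concave function
\[
F(Q)=\E_n\frac{V^\top QV}{1+V^\top QV}-10\tr(QI).
\]
\item Put $w=(1+V^\top QV)^{-2}$. Find $\check\theta$ minimizing $\E_n[w\,\ell_\theta]$ over $\Theta$.
\item Let $g$ minimize $\E_n\psi$ among $\hat p$, $p_{\check\theta}$, and the $q_\gamma$ with $\gamma=Q^{1/2}\varepsilon$, $\varepsilon\in\Sigma$.
\item Output $\tilde g=(\hat p+g)/2$.
\end{enumerate}
\hrule\medskip

The procedure is deterministic and does not use the value of $B$. As with the star estimator, its output is described by two vectors in $\R^d$.

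\begin{proposition}\label{prop:margin}
The relaxed star algorithm can be run in time polynomial in $(n,d,k,\ln R)$. On every sample its output has margin constant $1000Bb$.
\end{proposition}

The proof is in Appendix \ref{app:margin}, and its idea is as follows. Optimality of $Q$ gives $\E_n[wVV^\top]\preceq10I$. On the weighted sample, Lemma \ref{lem:fisher} therefore gives the margin we want. The discarded part of the sample is handled by the two new candidates. If its mass is large, some tilted predictor improves on $\hat p$ by a comparable amount. If its mass is small but $\theta$ has a large loss there, the refitted model $p_{\check\theta}$ improves on $p_\theta$ by about that loss.

\section{From weak margins to upper bounds}

\subsection{Separating complexity from confidence}
A union bound turns margin constant $\Gamma$ into excess risk $\Gamma(D+t)/n$. This would put a factor $B$ in front of the dimension. To avoid it, we compare our estimator with $\theta^*$ through an online learner. The comparison of the estimator with the online learner needs a union bound, but it has the strong margin \eqref{eq:mid}. The comparison of the online learner with $\theta^*$ has only the weak margin, but it needs no union bound.

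We use a standard martingale bound. Let $\xi_1,\dots,\xi_n$ be bounded and adapted, with conditional expectations $\E_{i-1}\xi_i$, and let $\lambda>0$ satisfy $\lambda\xi_i\le1/2$. Then, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:mart}
\sum_i\E_{i-1}\xi_i\le\sum_i(\xi_i+\lambda\xi_i^2)+t/\lambda .
\end{equation}
Indeed, $e^{-x-x^2}\le1-x$ for $x\le1/2$. Hence $\exp(\lambda\E_{i-1}\xi_i-\lambda\xi_i-\lambda^2\xi_i^2)$ has conditional mean at most one, and Markov's inequality applies to the product.

\begin{proposition}\label{prop:transfer}
Let $\cG$ be a class of predictors such that $\psi\circ\cG$ has a $(1/n)$-net of size $e^H$ in the supremum norm. Let $f_i$ be a predictor depending only on $Z_1,\dots,Z_{i-1}$ and independent randomness. Put
\[
\bar f=\frac1n\sum_if_i,\qquad \mathrm{Reg}=\sum_i\big(\psi(f_i)-\ell_{\theta^*}\big)(Z_i).
\]
Fix $\Gamma\ge9b$. With probability at least $1-2e^{-t}$, every $g\in\cG$ with margin constant $\Gamma$ satisfies
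\[
\cE\Big(\Big(\frac{g+\bar f}2\Big)^{\delta}\Big)\le\frac{\mathrm{Reg}/2+18b(H+t)+4\Gamma t+2t+2}{n}.
\]
\end{proposition}
\begin{proof}
Put $\beta=1/(18b)$ and $\lambda=1/(4\Gamma)$, so that $2\lambda\le\beta$. Define the following functions of $(x,y)$:
\[
a_i=\psi(f_i)-\ell_{\theta^*},\qquad u_i=\psi(g)-\psi(f_i),\qquad r_i=\psi\Big(\frac{g+f_i}2\Big)-\psi(f_i).
\]
Below, $P$ integrates a function against the data distribution. Without $P$, a function with index $i$ is evaluated at $Z_i$.

By \eqref{eq:mid} and $|r_i|\le|u_i|$, we have $r_i+\beta r_i^2\le u_i/2-\beta u_i^2$. Apply \eqref{eq:mart} to each element of the net, with $H+t$ in place of $t$. Moving to the net changes each of $r_i$ and $u_i/2-\beta u_i^2$ by at most $1/n$. So, with probability $1-e^{-t}$, for all $g\in\cG$,
\[
\sum_iPr_i\le\sum_i(u_i/2-\beta u_i^2)+18b(H+t)+2 .
\]
One more application of \eqref{eq:mart} gives, with probability $1-e^{-t}$,
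\[
\sum_iPa_i\le\sum_i(a_i+\lambda a_i^2)+4\Gamma t .
\]
Let $c_i=a_i+u_i=(\psi(g)-\ell_{\theta^*})(Z_i)$. Then $\lambda a_i^2\le c_i^2/(2\Gamma)+\beta u_i^2$. Adding the two bounds,
\[
\sum_iP(r_i+a_i)\le\frac12\sum_ia_i+\frac12\sum_i\Big(c_i+\frac{c_i^2}\Gamma\Big)+18b(H+t)+4\Gamma t+2 .
\]
The first sum on the right is $\mathrm{Reg}$. The second is at most $4n\delta=4t$, by \eqref{eq:margin}. By convexity of $\psi$, the left side is at least $n$ times the excess risk in the statement.
\end{proof}

\subsection{The polynomial-time rate}
For the online learner we take the Bayes mixture with a uniform prior on $\Theta$. Its posteriors are log-concave, so they can be sampled efficiently. This gives our main upper bound, proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $1\le t\le n/2$, $b=\ln(kn/t)$ and $D=d\ln(Rdkn)$. There is an estimator $\tilde f$, which can be computed and evaluated in time polynomial in $(n,d,k,\ln R)$, such that for every data distribution,
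\[
\P\Big(\cE(\tilde f)\le\frac{Cb\,(D+Bt)}{n}\Big)\ge1-3e^{-t}.
\]
The relaxed star algorithm alone, with no sampling, satisfies $\cE(\tilde g^\delta)\le CBb(D+t)/n$ with probability at least $1-e^{-t}$.
\end{theorem}

The first bound matches \eqref{eq:star} whenever $t\le D/B$. We now show that the term $Bt/n$ cannot be avoided.

\section{Lower bounds}
A learner that fails very rarely must also succeed on data from slightly wrong distributions. Both of our lower bounds use this fact in the following form:
\begin{equation}\label{eq:com}
P_1(A)\le e^{-t}\quad\Longrightarrow\quad P_0(A)\le\frac{\KL(P_0\|P_1)+\ln2}{t}.
\end{equation}
This is the Donsker--Varadhan inequality $\E_{P_0}h\le\KL(P_0\|P_1)+\ln\E_{P_1}e^h$, applied to $h=t\mathbf 1_A$.

\subsection{Arbitrary predictors}
A \emph{noisy $K$-XOR equation} on $N$ variables consists of a uniformly random tuple of distinct indices $i_1,\dots,i_K\in[N]$ and a sign $o$. In the \emph{null} case, $o$ is uniform. In the \emph{planted} case, $o=\epsilon\,s_{i_1}\cdots s_{i_K}$. Here $s\in\{\pm1\}^N$ is a uniform secret shared by all equations, and $\epsilon$ is an independent sign that equals $-1$ with probability $\eta$. An algorithm \emph{solves} the problem if, for all large $N$, it identifies each case with probability at least $2/3$. We consider two hypotheses.

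\begin{itemize}
\item[(H1)] For each fixed $K\ge3$ and $\eta>0$, no randomized polynomial-time algorithm solves the problem from $O(N^{K/2-1/4})$ equations.
\item[(H2)] For $K=\lceil\ln N\rceil$ and $\eta=e^{-K/40}$, no randomized algorithm running in time $N^{O(\ln N)}$ solves the problem from $N^{K/3}$ equations.
\end{itemize}

Hypothesis (H1) is a case of the standard conjecture that $N^{K/2-o(1)}$ equations are needed. It goes back to \citet{feige} and \citet{alek}, and is supported by statistical query and sum-of-squares lower bounds \citep{fpv,kmow}. Hypothesis (H2) is a version with growing arity, similar to one used by \citet{daniely}. We need it only for part (b) below.

Call a learner \emph{efficient} if it runs in time polynomial in $(n,d,t,B)$ and its predictor can be evaluated in such time. The predictor is otherwise arbitrary.

\begin{theorem}\label{thm:hard}
Consider binary logistic regression with $\Theta=[-1,1]^d$ and $\|X\|_1\le B$. Let $\hat f$ be the output of any efficient learner.
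\begin{itemize}
\item[(a)] Assume (H1), and fix $B=2^r-1$ with $r\ge5$. Let $t$ and $n$ be efficiently computable functions of $d$ with $d\le Bt\le d^{1+1/(2B)}$ and $Bt\le n\le d^{O(1)}$. For infinitely many $d$, there is a distribution under which
\[
\P\Big(\cE(\hat f)>\frac{Bt}{740\,n}\Big)>e^{-t}.
\]
\item[(b)] Assume (H2). There are infinitely many tuples $(d,n,t,B)$, with $d\to\infty$ and $\ln(nB)=O(\ln d)$, for which some distribution gives
\[
\P\Big(\cE(\hat f)>e^{c\sqrt{\ln d}}\cdot\frac{d+t}{n}\Big)>e^{-t}.
\]
\end{itemize}
\end{theorem}

At the top of the range of $t$ in part (a), the term $D$ is negligible. The lower bound then matches Theorem \ref{thm:upper} up to the factor $b$. If also $n=\lceil Bt\rceil$, the right side of \eqref{eq:star} is $O(\ln B/B)$, while no efficient learner can guarantee better than a constant. For large $B$, this rules out an efficient implementation of the regularized star estimator. Part (b) shows that \eqref{eq:star} remains out of reach when arbitrary polylogarithmic factors are allowed.

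The proof is in Appendix \ref{app:hard}. We turn XOR equations into examples that a hidden parameter classifies with margin one, apart from a fraction $O(1/B)$ on which its loss can be of order $B$. Making those exceptions rarer by a constant factor gives this parameter a constant advantage over guessing. It changes the distribution by only $O(1/B)$ in relative entropy. A learner with confidence $t\asymp n/B$ must therefore find a useful predictor from the original examples, and this solves the XOR problem.

\subsection{Mixtures}
A \emph{mixture learner} always returns a predictor $\int p_\theta\,d\mu(\theta)$, where $\mu$ is a probability measure on the given set $\Theta$. This covers maximum likelihood, the star estimator, and exponential weights on $\Theta$. When $0\in\Theta$ it covers their regularized versions too, since $p_0$ is uniform. The next result counts only oracle calls. It places no limit on other computation or on the number of components.

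\begin{theorem}\label{thm:mix}
Let $\Gamma\ge36$, $B=1+\ln\Gamma$, $t\ge2$ and $n\ge d\,\Gamma^3t$. Suppose a mixture learner makes at most $\frac18e^{d/(2\Gamma)}$ calls to the separation oracle. Then there is a binary logistic regression problem in dimension $d+1$, with $0\in\Theta$, log-odds bound $B$ and $R\le n$, on which its output satisfies
\[
\P\Big(\cE(\hat f)\ge\frac{\Gamma t}{32\,n}\Big)>e^{-t}.
\]
\end{theorem}

The proof is in Appendix \ref{app:mix}. For example, take $\Gamma=d^{0.9}$, $t=d$ and $n=d^5$. Then $B=O(\ln d)$, and Theorem \ref{thm:upper} gives excess risk $O(d\ln^2d/n)$ in polynomial time. A mixture learner needs $\exp(cd^{0.1})$ calls to improve on $cd^{1.9}/n$. So the tilted predictors in our algorithm cannot be replaced by mixtures.

We end with what remains open. A factor $b$ separates Theorems \ref{thm:upper} and \ref{thm:hard}(a). Our lower bound is linear in $B$ when $B$ is fixed, and we do not know the exact price when $B$ grows as a power of $d$. Finally, Lemma \ref{lem:fisher} uses the canonical link, so our upper bound does not cover general log-concave links.

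\appendix

\section{Proof of Proposition \ref{prop:margin}}\label{app:margin}
We first suppose that the three programs are solved exactly, and prove \eqref{eq:margin} with $3\delta$ in place of $4\delta$.

\paragraph{Optimality of $Q$.}
The function $F$ is concave, $F(0)=0$, and $F(Q)\le1-10\tr Q/(nR^2)$. So a maximizer exists and has $\tr Q\le nR^2$. Put
\[
h=\frac{V^\top QV}{1+V^\top QV},\qquad \bar h=\E_nh .
\]
Then $w=(1-h)^2$ and $\nabla F(Q)=\E_n[wVV^\top]-10I$. At a maximizer over the positive semidefinite cone, $\nabla F(Q)\preceq0$ and $\tr(Q\nab F(Q))=0$. Since $w\,V^\top QV=h(1-h)$, we obtain
\begin{equation}\label{eq:kkt}
\E_n[wVV^\top]\preceq10I,\qquad \tr(QI)\le\bar h/10,\qquad \E_n(1-w)\le2\bar h .
\end{equation}

For $\theta\in\Theta$, define
\[
S(\theta)=\E_n\ell_\theta+2\delta-\E_n\psi(g),
\]
where $g$ is chosen in Step 4. Because $\hat p$ is a candidate, \eqref{eq:reg} gives $S(\hat\theta)\ge0$. Now fix $\theta$, write $S=S(\theta)$, and use the notation of Lemma \ref{lem:fisher}. Since $S=G+S(\hat\theta)$, both $G$ and $S(\hat\theta)$ lie in $[0,S]$.

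\paragraph{The tilt pays for the discarded mass.}
Let $\gamma=Q^{1/2}\varepsilon$ with $\varepsilon$ uniform on $\Sigma$, and let $h_\gamma=\min\{\bk\gamma V^2,1\}$. Fix a point with $a=V^\top QV>0$ and put $U=\bk\gamma V/\sqrt a$. Four-wise independence gives $\E_\varepsilon U^2=1$ and $\E_\varepsilon U^4\le3$. Also,
\[
h_\gamma\ge\min\{a,1\}\min\{U^2,1\},\qquad \min\{U^2,1\}\ge\tfrac23U^2-\tfrac19U^4 .
\]
Hence $\E_\varepsilon h_\gamma\ge h/3$, which is also true when $a=0$. Using $x\ln2\le\ln(1+x)\le x$ on $[0,1]$, we have
\[
\E_n\ln\frac{q_\gamma}{\hat p}\ge(\ln2)\,\E_nh_\gamma-\gamma^\top I\gamma .
\]
By \eqref{eq:kkt}, the right side has mean at least $(\frac{\ln2}3-\frac1{10})\bar h\ge\bar h/8$. So some tilted candidate has $\E_n\psi(q_\gamma)\le\E_n\hat\ell+2\delta-\bar h/8$. It follows that
\begin{equation}\label{eq:mass}
\bar h\le8S(\hat\theta)\le8S .
\end{equation}

\paragraph{The refit pays for the discarded loss.}
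By \eqref{eq:reg}, $\psi(p_{\check\theta})\le w\ell_{\check\theta}+(1-w)b+2\delta$. For any $\theta'\in\Theta$, optimality of $\check\theta$ then gives
\[
\E_n\psi(g)\le\E_n[w\ell_{\theta'}]+2b\bar h+2\delta .
\]
Equivalently, $\E_n[(1-w)\ell_{\theta'}]\le S(\theta')+2b\bar h$. For $\theta'\in\{\theta,\hat\theta\}$ this is at most $17bS$, by \eqref{eq:mass}. The losses are nonnegative and differ by at most $2B$, so
\[
\E_n[(1-w)(\ell_\theta-\hat\ell)^2]\le2B\,\E_n[(1-w)(\ell_\theta+\hat\ell)]\le68BbS .
\]
For the retained part, Lemma \ref{lem:fisher} and \eqref{eq:kkt} give
\[
\E_n[w(\ell_\theta-\hat\ell)^2]\le20\Delta^\top I\Delta+2\E_n\Lambda^2\le84BG+80/n .
\]
Adding these bounds and using $1/n\le\delta$,
\begin{equation}\label{eq:d1}
\E_n(\ell_\theta-\hat\ell)^2\le152BbS+80\delta .
\end{equation}

\paragraph{Passing to the output.}
Let $v=\hat\ell+2\delta-\psi(\hat p)$, which is nonnegative by \eqref{eq:reg}. Assumption \eqref{eq:B} gives $k\hat p\ge e^{-B}$, so
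\[
v=2\delta+\ln\big(1-\delta+\delta/(k\hat p)\big)\le1+B\le2B .
\]
Moreover, $\E_nv\le S(\hat\theta)\le S$. Therefore
\begin{equation}\label{eq:d2}
\E_n(\hat\ell-\psi(\hat p))^2\le\E_nv^2+4\delta^2\le2BS+2\delta .
\end{equation}
Let $W=\E_n(\psi(g)-\psi(\hat p))^2$. Then $\E_n(\psi(\tilde g)-\psi(\hat p))^2\le W$. By \eqref{eq:mid} and $\E_n\psi(\hat p)\le\E_n\ell_\theta+2\delta$,
\[
M:=\E_n\ell_\theta+2\delta-\E_n\psi(\tilde g)\ge\frac S2+\frac W{9b}.
\]
Together with \eqref{eq:d1} and \eqref{eq:d2}, this gives
\[
\E_n(\ell_\theta-\psi(\tilde g))^2\le3(154BbS+82\delta+W)\le1000Bb\,(M+\delta).
\]
This is \eqref{eq:margin} with $3\delta$ in place of $4\delta$.

\paragraph{Computation.}
Besides $\tr Q\le nR^2$, the argument used only the following consequences of optimality, for $\theta\in\Theta$ and $\Delta=\theta-\hat\theta$:
\[
\E_n\bk\Delta V\le0,\qquad \Delta^\top\nabla F(Q)\Delta\le0,\qquad \tr(Q\nabla F(Q))\ge0,\qquad \E_n[w\ell_{\check\theta}]\le\E_n[w\ell_\theta].
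\]
Restrict Step 2 to $\tr Q\le nR^2$, which does not change its optimal value. All three objectives have Lipschitz gradients. Their Lipschitz constants and the diameters of the domains are polynomial in $nR$.

For such an objective, an $\epsilon$-optimal point satisfies the first-order inequalities above with error $\sqrt\epsilon\,(nR)^{O(1)}$. To see this, take a step of size $\sqrt\epsilon$ in the direction $\Delta$, $\Delta\Delta^\top$ or $-Q$, respectively. These errors enter the proof linearly, with coefficients polynomial in $nR$ after division by $1000Bb$. With $\epsilon=(nR)^{-C}$ they contribute at most $\delta$ to \eqref{eq:margin}. The ellipsoid method reaches this accuracy in time polynomial in $(n,d,k,\ln R)$ \citep{gls}. Step 4 compares $O(d^2)$ explicit candidates. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\paragraph{The class of outputs.}
The output $\tilde g$ is determined by a pair $(\hat\theta,\check\theta)\in\Theta^2$ or by a pair $(\hat\theta,\gamma)$ with $\|\gamma\|^2\le d\tr Q\le dnR^2$. Let $\cG$ contain all predictors of these two forms. We have $\|V\|\le2R$, and $V$ is $R^2$-Lipschitz in $\hat\theta$. Hence $\ln\tilde g(y|x)$ is Lipschitz in its parameters, uniformly in $(x,y)$, with a constant polynomial in $Rdn$. The same then holds for $\psi(\tilde g)$. Covering the parameters gives a $(1/n)$-net of $\psi\circ\cG$ of size $e^H$, with $H\le CD$.

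\paragraph{The online learner.}
Let $\pi_i$ be the distribution on $\Theta$ with density proportional to $\exp(-\sum_{j<i}\ell_\theta(Z_j))$, and put $f_i^\circ=\int p_\theta\,d\pi_i$. With $\epsilon=1/(Bn)$, the set $(1-\epsilon)\theta^*+\epsilon\Theta$ has prior mass $\epsilon^d$. On this set, convexity gives $\ell_\theta\le\ell_{\theta^*}+2/n$. Thus
\[
-\sum_i\ln f_i^\circ(Y_i|X_i)=-\ln\int e^{-\sum_i\ell_\theta(Z_i)}d\pi_1(\theta)\le\sum_i\ell_{\theta^*}(Z_i)+d\ln(Bn)+2 .
\]

Each $\pi_i$ is log-concave, its log-density is $2Rn$-Lipschitz, and its support lies between balls of radii $1/R$ and $R$. Such a distribution can be sampled to total variation error $\delta/(2k)$ in time polynomial in $(n,d,k,\ln R)$ \citep{lv}. Let $f_i$ be the average of $p_\theta$ over $\lceil2(k/\delta)^2(t+\ln n)\rceil$ independent samples. By Hoeffding's inequality and a union bound, with probability $1-e^{-t}$,
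\[
f_i(Y_i|X_i)\ge f_i^\circ(Y_i|X_i)-\delta/k\qquad\text{for all }i .
\]
On this event $f_i^\delta(Y_i|X_i)\ge(1-\delta)f_i^\circ(Y_i|X_i)$, and so $\mathrm{Reg}\le d\ln(Bn)+2+2t$.

\paragraph{Conclusion.}
Set $\tilde f=((\tilde g+\bar f)/2)^\delta$. Propositions \ref{prop:margin} and \ref{prop:transfer}, with $\Gamma=1000Bb$, give the first claim.

For the second, apply \eqref{eq:mart} to $\xi=\psi(g)-\ell_{\theta^*}$ with $\lambda=1/\Gamma$, and take a union bound over the net. Since $|\xi|\le B+b$, moving to the net costs at most $3/n$. By \eqref{eq:margin}, with probability $1-e^{-t}$,
\[
\cE(\tilde g^\delta)\le4\delta+\frac{\Gamma(H+t)+3}{n}.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
We give a general reduction, and then apply it to two polynomials.

\begin{lemma}\label{lem:red}
Let $j<K$, $\eta\le1/32$, $B$ and $m\le n$ depend on $N$, with $\eta m\to\infty$. Let $\pi(z)=\sum_{|A|\le j}\pi_A\prod_{l\in A}z_l$ be a polynomial on $\{\pm1\}^K$ such that, for uniform $z$,
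\[
\sum_A|\pi_A|\le B,\qquad \P\big(\pi(z)\,z_1\cdots z_K<1\big)\le\eta .
\]
Put $d=\sum_{a\le j}\binom Na$ and $t=20\eta m\ln(40\eta(B+1))$. Suppose a learner for $\Theta=[-1,1]^d$ satisfies
\[
\P\big(\cE(\hat f)>m/(10n)\big)\le e^{-t}
\]
under every distribution with $\|X\|_1\le B$. Then noisy $K$-XOR with noise $\eta$ can be solved from $O(m)$ equations. The solver uses one run of the learner, $O(1)$ evaluations of its predictor, and additional time polynomial in $(n,d,2^K)$.
\end{lemma}

\begin{proof}
\emph{Examples from equations.} Index the coordinates of $\R^d$ by the subsets of $[N]$ of size at most $j$. Given an equation $(i_1,\dots,i_K,o)$, draw uniform signs $\zeta_1,\dots,\zeta_K$ and set
\[
X=\sum_A\pi_A\Big(\prod_{l\in A}\zeta_l\Big)e_{\{i_l:\,l\in A\}},\qquad Y=o\,\zeta_1\cdots\zeta_K .
\]
Then $\|X\|_1\le B$. In the null case, $Y$ is uniform and independent of $X$.

In the planted case, fix the secret $s$ and let $P_0$ be the law of $(X,Y)$. Let $\theta_s\in\{\pm1\}^d$ have coordinate $\prod_{i\in J}s_i$ at the subset $J$. The signs $z_l=\zeta_ls_{i_l}$ are uniform, and
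\[
Y\bk{\theta_s}X=\epsilon\,\pi(z)\,z_1\cdots z_K .
\]
So the event $E=\{Y\bk{\theta_s}X<1\}$ has $P_0(E)\le2\eta$.

\emph{A nearby distribution.} Put $\kappa=1/(40\eta(B+1))$. Since $j<K$, the variable $\pi(z)z_1\cdots z_K$ has mean zero. This forces $\eta(B+1)\ge1$, so $\kappa\le1/40$. Define $P_1$ by multiplying $P_0$ by $\kappa$ on $E$, and by the constant that restores total mass one on $E^c$. Then
\[
P_1(E)\le\frac1{20(B+1)},\qquad \KL(P_0\|P_1)\le2\eta\ln(1/\kappa),\qquad P_0\ge(1-2\eta)P_1 .
\]
The loss of $\theta_s$ is at most $B+1$ everywhere. Hence
\[
\E_{P_1}\ell_{\theta_s}\le\ln(1+e^{-1})+1/20\le0.37 .
\]

Let $\alpha=m/n$. For $i=0,1$, let $\bar P_i$ draw from $P_i$ with probability $\alpha$, and otherwise return $X=0$ with a uniform label. By convexity of relative entropy,
\[
\KL(\bar P_0^n\|\bar P_1^n)\le2\eta m\ln(1/\kappa)=t/10 .
\]
On the added examples, $\theta_s$ has the smallest possible risk, $\ln2$. So excess risk at most $\alpha/10$ under $\bar P_1$ implies
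\begin{equation}\label{eq:good}
\E_{P_1}[-\ln\hat f(Y|X)]\le0.47 .
\end{equation}
When the learner is trained on $\bar P_1$, \eqref{eq:good} fails with probability at most $e^{-t}$. By \eqref{eq:com}, when it is trained on $\bar P_0$, \eqref{eq:good} fails with probability at most $1/10+o(1)$. If \eqref{eq:good} holds, Jensen's inequality gives
\[
\E_{P_0}\hat f(Y|X)\ge(1-2\eta)e^{-0.47}\ge0.58 .
\]

\emph{The test.} Generate $n$ training examples, using a fresh equation with probability $\alpha$ and an example with $X=0$ otherwise. This does not require knowing $s$, and it uses at most $2m$ equations with probability $1-o(1)$. Run the learner, stopping it at its time limit. Average $\hat f(Y|X)$ over $10^4$ examples made from fresh equations, and answer ``planted'' if the average exceeds $0.54$. In the null case $\E\hat f(Y|X)=1/2$ for every predictor. By Hoeffding's inequality, the test is correct with probability more than $2/3$ in both cases.
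\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
Take $K=B=2^r-1$ and $\eta=2^{-r}$. Identify $[K]$ with the nonzero vectors of $\mathbb F_2^r$. For $a\in\mathbb F_2^r$, let $C_a=\{l:a\cdot l=1\}$. These sets form the simplex code, and $|C_a|=2^{r-1}$ for $a\ne0$. Define
\[
\pi(z)=-\sum_{a\ne0}\ \prod_{l\notin C_a}z_l .
\]
This polynomial has $K$ coefficients of modulus one and degree $j=(K-1)/2$. For uniform $z$, the map $a\mapsto\prod_{l\in C_a}z_l$ is a uniformly random character of $\mathbb F_2^r$. A nontrivial character sums to $-1$ over $a\ne0$. Therefore
\[
\pi(z)\,z_1\cdots z_K=-\sum_{a\ne0}\prod_{l\in C_a}z_l=1\qquad\text{with probability }1-\eta .
\]

Consider the dimensions $d=\sum_{a\le j}\binom Na\le N^j$. Put $m=(B+1)t/(20\ln40)$, so that $t$ is as in Lemma \ref{lem:red}. Then $Bt/74\le m\le Bt\le n$, so $\eta m\to\infty$. Also,
\[
m\le d^{1+1/(2B)}\le N^{j+1/4}=N^{K/2-1/4}.
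\]
We have $m/(10n)\ge Bt/(740n)$. If the conclusion failed for all large $N$, Lemma \ref{lem:red} would give a polynomial-time solver, contradicting (H1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(b)]
Take $K=\lceil\ln N\rceil$, $\eta=e^{-K/40}$ and $j=\lfloor K/4\rfloor$. Let $|z|=(K-\sum_lz_l)/2$ count the negative coordinates of $z$. Let $J$ consist of $j$ consecutive integers, centered as closely as possible at $K/2$. Following \citet{abfr}, define
\[
\pi(z)=\pm\prod_{a\in J}(2|z|-2a-1).
\]
Each factor is an odd integer, so $|\pi|\ge1$. With the right overall sign, $\pi(z)$ has sign $(-1)^{|z|}=z_1\cdots z_K$ whenever $|z|\in J$. By Hoeffding's inequality, $\P(|z|\notin J)\le\eta$ for large $N$. The coefficients of each factor have total modulus at most $3K$, so we may take $B=(3K)^K$.

Take $m=n=\lceil N^{j+1/4}\rceil$, with $d$ and $t$ as in Lemma \ref{lem:red}. Then $m=o(N^{K/3})$, and the solver would run in time $N^{O(\ln N)}$. By (H2), for infinitely many $N$, some distribution has $\P(\cE(\hat f)>1/10)>e^{-t}$. Finally,
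\[
d/n\le N^{-1/4},\qquad t/n=O(N^{-1/40}\ln^2N),\qquad \ln d\asymp\ln(nB)\asymp\ln^2N .
\]
So $1/10\ge N^{1/50}(d+t)/n$ for large $N$, and $N^{1/50}\ge e^{c\sqrt{\ln d}}$.
\end{proof}

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}
\paragraph{Construction.}
Put
\[
q=1/\Gamma,\qquad \kappa^2=\frac{t}{2nq},\qquad \tau=\frac{\kappa\Gamma}8,\qquad r=\frac{\tau}{\sqrt\Gamma}.
\]
The condition on $n$ gives $\tau\sqrt d\le1$ and $\kappa\sqrt d\le1/2$. Let $W_0\subset\R^d$ be the ball of radius $r$ about the origin. For a unit vector $u$, let $W_u$ be the convex hull of $W_0$ and $\tau u$. For $u$ a unit vector or zero, set
\[
\Theta_u=[-\ln\Gamma,\ln\Gamma]\times W_u .
\]

Let $\nu_u$ have density $1+\kappa\bk u\xi$ with respect to the uniform distribution $\nu_0$ on $\{\pm1\}^d$. Under $P_u$, with probability $1-q$ we have $X=(1,0)$ and $Y=-1$. With probability $q$ we have $X=(1,\xi)$, $\xi\sim\nu_u$, and $Y=1$. The log-odds are at most $1+\ln\Gamma$. The value $R=n$ and the inner ball about the origin serve for every $u$. From $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, we get
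\[
\KL(\nu_0\|\nu_u)\le\kappa^2,\qquad \KL(\nu_u\|\nu_0)\le\kappa^2 .
\]

\paragraph{The spike is missed with probability more than $e^{-t}$.}
On a query $(a,v)$, the oracle for $\Theta_0$ first checks the interval constraint on $a$. It then accepts if $\|v\|\le r$, and otherwise returns the constraint $\bk{v/\|v\|}{\cdot}\le r$. This answer is also valid for $\Theta_u$ unless $\bk uv>\|v\|/\sqrt\Gamma$. Call such a query \emph{exceptional}. We let the oracle for $\Theta_u$ agree with that for $\Theta_0$ on all other queries.

Let $A_u$ be the event that the learner, run with the oracle for $\Theta_0$, makes no exceptional query. Under $P_0^n$, this run does not depend on $u$. For uniformly random $u$, a fixed query is exceptional with probability at most $e^{-d/(2\Gamma)}$, by the spherical cap bound. So some $u$ has $P_0^n(A_u)\ge7/8$. Fix this $u$.

Now $\KL(P_0^n\|P_u^n)\le nq\kappa^2=t/2$, and $(t/2+\ln2)/t<7/8$. By \eqref{eq:com}, $P_u^n(A_u)>e^{-t}$. On $A_u$, the runs with $\Theta_u$ and $\Theta_0$ coincide, so the output is a mixture over $\Theta_0$.

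\paragraph{Every mixture over $\Theta_0$ has large excess risk.}
Let $f$ be such a mixture, and put $f_0=f(1|(1,0))$. Concavity of $\ln\sigma$ gives $\sigma(a+x)\le\sigma(a)e^{\sigma(-a)x}$. Also, $\E_{\nu_0}e^{s\bk v\xi}\le e^{r^2/2}$ when $\|v\|\le r$ and $0\le s\le1$. Hence
\[
\E_{\nu_0}f(1|(1,\xi))\le f_0\,e^{r^2/2}.
\]
The Donsker--Varadhan inequality then gives $\E_{\nu_u}\ln f(1|(1,\xi))\le\ln f_0+r^2/2+\kappa^2$. Write $H_q$ for the entropy of a Bernoulli variable with mean $q$. Since $-(1-q)\ln(1-f_0)-q\ln f_0\ge H_q$, the risk of $f$ under $P_u$ is at least
\[
H_q-q(r^2/2+\kappa^2).
\]

Compare with the parameter $(a_0,\tau u)\in\Theta_u$, where $\sigma(a_0)=q$. Within distance one of $a_0$ we have $|(\ln\sigma)''|\le eq$. So, for $|x|\le1$,
\[
\ln\sigma(a_0+x)\ge\ln q+(1-q)x-\tfrac e2qx^2 .
\]
Under $\nu_u$, the variable $\bk u\xi$ has mean $\kappa$ and second moment one. As $q\tau^2=r^2$, this parameter has risk at most
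\[
H_q-q\big((1-q)\tau\kappa-\tfrac e2r^2\big).
\]
Subtracting, and using $\Gamma\ge36$,
\[
\cE(f)\ge q\big((1-q)\tau\kappa-2r^2-\kappa^2\big)
=q\kappa^2\Big(\frac{\Gamma-1}8-\frac\Gamma{32}-1\Big)\ge\frac{q\kappa^2\Gamma}{16}=\frac{\Gamma t}{32n}.
\]
This proves the theorem. \qed

\end{document}
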